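# SMOOTHING SYMMETRIC RECESSION FUNCTIONS TO EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sublinear function $F$ is smoothed by any smooth convex $g\ge F$ whose recession function is $F$, and $g(0)$ bounds the resulting error. For every finite permutation invariant $F$ on $\mathbb R^m$, we determine how small $g(0)$ can be when higher derivatives of $g$ are bounded in the maximum norm. For each order $r\ge2$, the best trade-off is given by an explicit formula, up to a factor depending on $r$ only. If $F$ is 1-Lipschitz and the $n$-th derivative is bounded by $3\,n!\,(2/\pi)^n$ for all $n$, which is the growth rate of log-sum-exp, then the least $g(0)$ is the largest entropy of a subgradient of $F$, up to lower order terms and an additive constant. The same results hold in the operator norm for the associated functions of the eigenvalues of a symmetric matrix.

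## 1. INTRODUCTION

In this paper we study the smoothing technique of Ben-Tal and Teboulle [2]. It replaces the sublinear function $F$ in the objective $F(f_1(x),\dots,f_m(x))$ by $\varepsilon g(\cdot/\varepsilon)$, where $g$ is a finite convex function with $g\ge F$ and recession function $g0^+=F$. We call such a $g$ a *kernel* for $F$. The loss in optimal value is at most $\varepsilon g(0)$. The two main examples of [2] are the $\ell_1$-norm and the maximum. One would like to know where a kernel for another $F$ comes from, and how small $g(0)$ can be for a given degree of smoothness. We answer both questions when $F$ is *symmetric*, that is, invariant under permutations of the coordinates, as those two examples are.

Let $\|D^ng\|$ be the supremum of $|D^ng(z)[h,\dots,h]|$ over all $z$ and all $\|h\|_\infty\le1$. For an integer $r\ge2$ put

$$\kappa_r(F)=\inf\big\{(g(0)^{r-1}\|D^rg\|)^{1/r}:\ g\text{ a }C^r\text{ kernel for }F\big\}.$$

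The product is unchanged when $g$ is replaced by $\varepsilon g(\cdot/\varepsilon)$. Thus $\kappa_r^r/\delta^{r-1}$ is the best bound on the $r$-th derivative at error $\delta$.

Let $K=\partial F(0)$, let $z_{[k]}$ be the $k$-th largest coordinate of $z$, and set $\ell_k=\log(em/k)$. Our first result is that, for every symmetric sublinear $F\ge0$,

$$c_rH_r(F)\le\kappa_r(F)\le C_rH_r(F),\qquad H_r(F):=\max_{y\in K}\sum_{k=1}^m|y|_{[k]}\,\ell_k^{\,1-1/r}.\tag{1.1}$$

The condition $F\ge0$ is only a normalization. Indeed, $K$ contains a vector with equal coordinates, and subtracting the corresponding linear function from $F$ does not change $\kappa_r$.

Our second result concerns a single kernel serving all orders. Log-sum-exp satisfies $\|D^ng\|\le2\,n!\,(2/\pi)^n$. Let $\omega(F)$ be the infimum of $g(0)$ over the kernels with $\|D^ng\|\le3\,n!\,(2/\pi)^n$ for all $n\ge1$. If $F$ is symmetric, sublinear and 1-Lipschitz in the maximum norm, then

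$$\mathcal E-2\sqrt{3\mathcal E}-3\ \le\ \omega(F)\ \le\ \mathcal E+C\sqrt{(2+\mathcal E)\log(2+\mathcal E)},\tag{1.2}$$

where

$$\mathcal E=\mathcal E(F):=\max_{y\in K}\sum_{i=1}^m|y_i|\log^+(m|y_i|)\le\log m .$$

In [2], entropy appears as the dual perturbation attached to one particular kernel. By (1.2), it gives the least error, with leading constant one, for the whole class. Both results also hold for functions of eigenvalues.

Most earlier work concerns $r=2$; see Nesterov [14] and Beck and Teboulle [1]. For that order, Samakhoana and Grimmer characterize the optimal smoothings in the Euclidean norm [16] and show that log-sum-exp is nearly optimal in the maximum norm [17]. Higher derivatives have been bounded for particular functions, notably by Bentkus [3] for the maximum norm itself, and by Bullins and Peng [5], who use such bounds to accelerate $\ell_\infty$ regression. Among general constructions, strongly convex dual perturbations need not give a third derivative, and the bounds for isotropic randomized smoothing [9] contain powers of $m$. Regular surrogates for all symmetric norms are constructed in [10], but with a multiplicative error. We know of no earlier result of the form (1.1) for $r\ge3$, or of the form (1.2), that covers all symmetric functions.

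Section 2 describes the ingredients of the kernels. Section 3 proves the upper bounds and Section 4 the lower bounds. Examples and a complexity bound follow in Section 5.

Our convex analysis terminology is that of [15]. Sublinear functions are finite, so $F$ is the support function of the compact set $K$. Its Lipschitz constant is $\beta=\max_{y\in K}\|y\|_1$. The letters $c,C$ denote positive constants that depend only on their subscripts, and never on $m$ or $F$.

## 2. THE CONSTRUCTION

Let $V$ be either $\mathbb R^m$ with the maximum norm, or the space of real symmetric $m\times m$ matrices with the operator norm. The quantities $\|D^ng\|$ refer to the norm of $V$. A symmetric function on $\mathbb R^m$ acts on matrices through their eigenvalues, and this preserves convexity [7]. Given $f:\mathbb R^d\to V$, we consider

$$\text{(P)}\quad\inf_x\{G(x):=F(f(x))\},\qquad\qquad(\mathrm P_\varepsilon)\quad\inf_x\{G_\varepsilon(x):=\varepsilon g(f(x)/\varepsilon)\}.$$

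If $g$ is a kernel and $x^*,x_\varepsilon^*$ solve these problems, then [2, Theorem 3.2] and its proof give

$$0\le g-F\le g(0),\qquad 0\le G(x_\varepsilon^*)-G(x^*)\le\varepsilon g(0).\tag{2.1}$$

Conversely, a convex $g$ for which $g-F$ is nonnegative and bounded is a kernel. Every kernel satisfies $g(z+h)-g(z)\le F(h)$, so it is $\beta$-Lipschitz.

From now on $F$ is symmetric and sublinear, except in Example 4.3. We first write it in terms of the averages

$$T_k(z)=\frac1k\sum_{i\le k}z_{[i]},\qquad T=(T_1,\dots,T_m),$$

as in Kusuoka's representation of risk measures [12]. For $y\in K$, let $p_k=(y^+)_{[k]}$ and $q_k=(y^-)_{[k]}$, with $p_{m+1}=q_{m+1}=0$. Put $\mu_k(y)=k(p_k-p_{k+1})$ and $\nu_k(y)=k(q_k-q_{k+1})$, and define on $\mathbb R^{2m}$

$$\Phi(a,b)=\max_{y\in K}\ \langle\mu(y),a\rangle+\langle\nu(y),b\rangle .$$

For $0<\alpha\le1$ write $\ell^\alpha=(\ell_1^\alpha,\dots,\ell_m^\alpha)$ and $P_\alpha=\Phi(\ell^\alpha,\ell^\alpha)$.

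**2.1. LEMMA.** *The function $\Phi$ is sublinear, nondecreasing and $\beta$-Lipschitz in the maximum norm, and $F(z)=\Phi(T(z),T(-z))$. Moreover:*

*(a) $H_r-\beta\le P_{1-1/r}\le2H_r$;*

*(b) if $\beta\le1$, then $\mathcal E\le P_1\le\mathcal E+7\sqrt{2+\mathcal E}$.*

*Proof.* The numbers $\mu_k,\nu_k$ are nonnegative and sum to $\|y\|_1$, which gives the properties of $\Phi$. The largest inner product of $z$ with a permutation of $y$ is

$$\sum_kp_kz_{[k]}+\sum_kq_k(-z)_{[k]}=\langle\mu,T(z)\rangle+\langle\nu,T(-z)\rangle,$$

by summation by parts. Since $K$ is permutation invariant, the formula for $F$ follows.

From $k!\ge(k/e)^k$ we get $T_k(\ell)\le\ell_k+1$. By concavity,

$$\ell_k^\alpha\le T_k(\ell^\alpha)\le\ell_k^\alpha+1.\tag{2.2}$$

Since $\sum(p_k+q_k)\ell_k^\alpha=\langle\mu+\nu,T(\ell^\alpha)\rangle$, it follows that

$$\sum_k(p_k+q_k)(\ell_k^\alpha-1)\le\langle\mu+\nu,\ell^\alpha\rangle\le\sum_k(p_k+q_k)\ell_k^\alpha.\tag{2.3}$$

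The function $N(y)=\sum|y|_{[k]}\ell_k^\alpha$ is a monotone norm. The last sum in (2.3) is $N(y^+)+N(y^-)$, which lies between $N(y)$ and $2N(y)$. This proves (a).

For (b), let $R=\max_{y\in K}\sum(p_k+q_k)\log(m/k)$. By (2.3), $R\le P_1\le R+1$. As $p_k,q_k\le1/k$, we have $\mathcal E\le R$. Now apply $ut\le u\log^+u+e^t$ with $u=mp_k$ or $u=mq_k$, and $t=\theta\log(m/k)$, where $0<\theta<1$. Since $m^{-1}\sum_k(m/k)^\theta\le1/(1-\theta)$, we obtain

$$\theta R\le\mathcal E+\frac2{1-\theta}.$$

If $R>2$, the choice $1-\theta=\sqrt{2/R}$ gives $(\sqrt R-\sqrt2)^2\le2+\mathcal E$. In all cases $\sqrt R\le\sqrt2+\sqrt{2+\mathcal E}$, and (b) follows. □

Next we smooth $T_k$. Let $e_k$ be the $k$-th elementary symmetric polynomial, and put

$$L_k(z)=\frac1k\log e_k(e^{z_1},\dots,e^{z_m}).$$

Smoothings of this kind are used in [4, 8]. The half-plane property of $e_k$ that appears below is classical; see [6]. The point for us is the second inequality in (2.4) and in (2.5): the imaginary part and the derivatives of $L_k$ are Lipschitz functions of $\log k$.

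**2.2. LEMMA.** *Each $L_k$ is convex on $V$, and $0\le L_k-T_k\le\ell_k$. It extends holomorphically to the tube $\mathcal T=\{x+iy:\ x,y\in V,\ \|y\|<\pi/2\}$, where*

$$|\operatorname{Im}L_k|\le\pi/2,\qquad|\operatorname{Im}(L_k-L_{k+1})|\le\pi(\ell_k-\ell_{k+1}).\tag{2.4}$$

*With $b_n=2\,n!\,(2/\pi)^n$, we have for all $n\ge1$*

$$\|D^nL_k\|\le b_n,\qquad\|D^n(L_k-L_{k+1})\|\le2b_n(\ell_k-\ell_{k+1}).\tag{2.5}$$

*Proof.* On $\mathbb R^m$, $kL_k$ is the log-sum-exp of $\binom mk\le(em/k)^k$ linear functions whose maximum is $kT_k$. This gives the first assertion.

Let $w_1,\dots,w_m$ have positive real parts. By the Gauss–Lucas theorem, the zeros of $p(t)=\prod(t+w_i)$ and of its nonconstant derivatives have negative real parts. Hence, for $j<m$, the number $p^{(j+1)}(0)/p^{(j)}(0)$, which is the sum of $-1/\zeta$ over the zeros $\zeta$ of $p^{(j)}$, has positive real part. Since $p^{(j)}(0)=j!\,e_{m-j}(w)$, every ratio $e_k(w)/e_{k-1}(w)$ is defined and has positive real part.

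Thus $\rho_k(z)=\operatorname{Log}\big(e_k(e^z)/e_{k-1}(e^z)\big)$ is holomorphic on $\mathcal T$, with $|\operatorname{Im}\rho_k|<\pi/2$. This also holds for matrices. There $e_k(e^z)$ is, up to sign, a coefficient of the characteristic polynomial of $\exp z$, and so is entire. An eigenvalue of $x+iy$ with unit eigenvector $u$ has imaginary part $u^*yu\in(-\pi/2,\pi/2)$.

Now

$$L_k=\frac1k\sum_{j\le k}\rho_j,\qquad L_k-L_{k+1}=\frac{L_k-\rho_{k+1}}{k+1},\qquad\frac1{k+1}\le\ell_k-\ell_{k+1},$$

which gives (2.4). Finally, if $u$ is holomorphic in the disc $|\tau|<\pi/2$, then

$$|u^{(n)}(0)|\le\frac4\pi\,n!\,(2/\pi)^n\sup|\operatorname{Im}u|\qquad(n\ge1).\tag{2.6}$$

This follows from the identity $u^{(n)}(0)s^n/n!=\frac i\pi\int_0^{2\pi}\operatorname{Im}u(se^{it})e^{-int}dt$ for $s<\pi/2$, and from $\int_0^{2\pi}|\cos(nt+t_0)|\,dt=4$. Applying (2.6) along the lines $z+\tau h$ gives (2.5). □

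**2.3. EXAMPLE.** Let $F=\sum\mu_kT_k$, with $\mu\ge0$ and $\sum\mu_k=1$. Then $g=\sum\mu_kL_k$ is a kernel with $g(0)\le\sum\mu_k\ell_k$ and $\|D^ng\|\le b_n$. For $\mu_1=1$ it is the kernel of [2, Example 2.2].

In general $\Phi$ is itself a nonsmooth function of $2m$ variables. By Lemma 2.2, we need to smooth it only in directions that vary slowly with $\log k$. We do this with Brownian noise in the time variable $\ell_k$.

Index the coordinates of $\mathbb R^{2m}$ by $(k,\pm)$. For each sign and each integer $j\ge1$, the indices with $j\le\ell_k<j+1$ form a *block* $J$ of *level* $j$. There are at most two blocks of each level. In formulas involving a block $J$, the letter $j$ always denotes its level. Let $W_J$ be independent standard Brownian motions. Given positive numbers $\sigma_j$, define the Gaussian vector $\xi$ by

$$\xi_{k,\pm}=\sigma_jW_J(\ell_k-j+1),\qquad(k,\pm)\in J.\tag{2.7}$$

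We write $S_J=\max_{[0,2]}|W_J|$. By Doob's inequality, $(\mathbb ES_J^s)^{1/s}\le C\sqrt s$ for $s\ge2$.

Let $1\le s_1<s_2<\dots<2$ be the times used in the block $J$, and let $v_1,v_2,\dots$ be the corresponding coordinates of $v\in\mathbb R^{2m}$. Put

$$|v|_J^2=\frac{v_1^2}{s_1}+\sum_i\frac{(v_{i+1}-v_i)^2}{s_{i+1}-s_i}.$$

By independence of the increments, the covariance $\Sigma$ of $\xi$ is nonsingular, and

$$|v|_\Sigma^2:=\langle v,\Sigma^{-1}v\rangle=\sum_J\sigma_j^{-2}|v|_J^2 .$$

The Cauchy–Schwarz inequality gives $|v_i|\le\sqrt2\,|v|_J$ on $J$. In the other direction,

$$|v_i|\le b\ \text{ and }\ |v_{i+1}-v_i|\le2b(s_{i+1}-s_i)\ \text{ on }J\quad\Longrightarrow\quad|v|_J^2\le5b^2.\tag{2.8}$$

Neither bound depends on the number of indices in the block.

## 3. ERROR BOUNDS

We begin with two standard estimates for Gaussian convolution.

**3.1. LEMMA.** *Let $\Theta$ be 1-Lipschitz for a norm $\|\cdot\|_*$ on $\mathbb R^{2m}$, and let $\Psi(a)=\mathbb E\,\Theta(a+\xi)$. Then $\Psi$ extends to an entire function, and for real $a,v,v_1,\dots,v_s$,*

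$$|D^s\Psi(a)[v_1,\dots,v_s]|\le C_s\|v_1\|_*\,|v_2|_\Sigma\cdots|v_s|_\Sigma,\tag{3.1}$$

$$|\operatorname{Im}\Psi(a+iv)|\le\|v\|_*\exp(|v|_\Sigma^2/2).\tag{3.2}$$

*Proof.* Let $\varphi$ be the density of $\xi$. The formula $\Psi(\zeta)=\int\Theta(x)\varphi(x-\zeta)\,dx$ defines an entire function, with

$$D\Psi(\zeta)[v]=\int\langle\nabla\Theta(x),v\rangle\,\varphi(x-\zeta)\,dx,\qquad|\langle\nabla\Theta,v\rangle|\le\|v\|_*\ \text{ a.e.}$$

For (3.1), put the other derivatives on $\varphi$. After a linear change of variables making $\Sigma$ the identity, $\int|D^{s-1}\varphi[v_2,\dots,v_s]|$ reduces to an integral over the span of $v_2,\dots,v_s$. It is therefore at most $C_s\prod_{i\ge2}|v_i|_\Sigma$.

For (3.2), integrate $D\Psi(a+itv)[iv]$ over $0\le t\le1$, and use $|\varphi(x-itv)|=\varphi(x)\exp(t^2|v|_\Sigma^2/2)$. □

**3.2. THEOREM.** *Let $F$ be symmetric and sublinear, and let $r\ge2$. Then $F$ has a $C^\infty$ kernel $g$ on $V$ with*

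$$g(0)\le C_rH_r(F),\qquad\|D^rg\|\le C_rH_r(F).$$

*Proof.* Put $\alpha=1-1/r$. The case $F=0$ is trivial, so we may multiply $F$ by a constant to have $P_\alpha=1$. By Lemma 2.1(a), it suffices to bound $g(0)$ and $\|D^rg\|$ by $C_r$. Introduce two norms on $\mathbb R^{2m}$:

$$\|v\|_*=\max_J\ j^{-\alpha}\max_{i\in J}|v_i|,\qquad N(v)=\Big(\sum_J(j^{-\alpha}|v|_J)^4\Big)^{1/4}.$$

Then $\|v\|_*\le\sqrt2N(v)$. Since $j\le\ell_k$ on $J$, monotonicity gives $\Phi(v)\le\|v\|_*P_\alpha$. Thus $\Phi$ is 1-Lipschitz for $\|\cdot\|_*$.

We first take the Moreau envelope

$$\Theta(a)=\min_v\ \{\Phi(a-v)+\tfrac12N(v)^2\}.$$

It is convex, nondecreasing and 1-Lipschitz for $\|\cdot\|_*$, and $\Phi-1\le\Theta\le\Phi$. The norms $|\cdot|_J$ are Euclidean, so $D^2(N^4)(v)[h,h]\le12N(v)^2N(h)^2$ by the Cauchy–Schwarz inequality. By concavity of the square root, the $C^1$ function $\frac12N^2$ has second derivative at most $3N(h)^2$ in direction $h$ at every $v\ne0$. Using $v\pm h$ in the definition of $\Theta(a\pm h)$, where $v$ is optimal for $a$, we get

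$$\Theta(a+h)+\Theta(a-h)-2\Theta(a)\le3N(h)^2 .$$

Take $\sigma_j=j^{\alpha-1/(4r)}$ in (2.7), and let $\Psi(a)=\mathbb E\,\Theta(a+\xi)$. Then

$$0\le D^2\Psi(a)[v,v]\le3N(v)^2.\tag{3.3}$$

The noise is of bounded size, since

$$\mathbb E\|\xi\|_*\le\mathbb E\max_Jj^{-1/(4r)}S_J\le\Big(\sum_Jj^{-2}\,\mathbb ES_J^{8r}\Big)^{1/(8r)}\le C_r .$$

Now give level $j$ its own smoothing parameter $t_j=j^{-1/r}$, and define

$$\gamma_{k,\pm}(z)=t_jL_k(\pm z/t_j)\quad\text{for }(k,\pm)\in J,\qquad g=1+\Psi\circ\gamma .$$

The coordinates of $\gamma$ are convex, and $\Psi$ is convex and nondecreasing. Hence $g$ is convex. By Lemma 2.2,

$$0\le\gamma_{k,\pm}(z)-T_k(\pm z)\le t_j\ell_k\le2j^\alpha .$$

Therefore $F\le\Phi\circ\gamma\le F+2$. Jensen's inequality and the Lipschitz property give $\Theta\le\Psi\le\Theta+\mathbb E\|\xi\|_*$. It follows that $F\le g\le F+C_r$, so $g$ is a kernel with $g(0)\le C_r$.

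It remains to bound $D^rg$. Fix $z$ and $\|h\|\le1$, and let $v^{(n)}=D^n\gamma(z)[h,\dots,h]$. The parameter $t_j$ is constant on each block, so (2.5) and (2.8) yield

$$j^{-\alpha}|v^{(n)}|_J\le\sqrt5\,b_n\,j^{-\alpha}t_j^{1-n}=\sqrt5\,b_n\,j^{n/r-1}.$$

This has three consequences:

$$\begin{aligned}
\|v^{(n)}\|_*&\le C_r&&\text{if }n\le r,\\
N(v^{(n)})^4&\le C_r\textstyle\sum_jj^{-2}\le C_r&&\text{if }n\le r/2,\\
|v^{(n)}|_\Sigma^2&\le C_r\textstyle\sum_jj^{-1-1/(2r)}\le C_r&&\text{if }n\le(r-1)/2.
\end{aligned}$$

By the chain rule, $D^rg(z)[h,\dots,h]$ is a sum of at most $C_r$ terms

$$D^s\Psi(\gamma(z))[v^{(n_1)},\dots,v^{(n_s)}],\qquad n_1\ge\dots\ge n_s\ge1,\quad n_1+\dots+n_s=r.$$

If $s=2$ and $n_1=n_2=r/2$, the term is bounded by (3.3). In every other case $n_i\le(r-1)/2$ for all $i\ge2$, and the term is bounded by (3.1). □

With the same parameter at all levels, the construction controls all orders at once.

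**3.3. THEOREM.** *Let $F$ be symmetric and sublinear, with $\beta\le1$. Then $F$ has a real-analytic kernel $g$ on $V$ with*

$$\|D^ng\|\le3\,n!\,(2/\pi)^n\quad\text{for all }n\ge1,\qquad g(0)\le\mathcal E+C\sqrt{(2+\mathcal E)\log(2+\mathcal E)} .$$

*Proof.* Let $\Lambda=P_1+2$, and take $\sigma_j=8\Lambda^{-1/4}(\Lambda+j)^{3/4}$ in (2.7). Put

$$\gamma_{k,\pm}(z)=L_k(\pm z),\qquad g(z)=\mathbb E\,\Phi(\gamma(z)+\xi).$$

As before, $g$ is convex. By Lemmas 2.2 and 3.1, it extends holomorphically to $\mathcal T$. For $z\in\mathcal T$ let $v=\operatorname{Im}\gamma(z)$. By (2.4) and (2.8), $\|v\|_\infty\le\pi/2$ and

$$|v|_\Sigma^2\le2\cdot\frac{5\pi^2}4\sum_{j\ge1}\sigma_j^{-2}\le\frac{5\pi^2}2\cdot\frac{\Lambda^{1/2}}{64}\int_0^\infty(\Lambda+t)^{-3/2}dt=\frac{5\pi^2}{64}.$$

Since $\exp(5\pi^2/128)<3/2$, inequality (3.2) with the maximum norm gives $|\operatorname{Im}g|\le3\pi/4$ on $\mathcal T$. The bounds on the derivatives follow from (2.6).

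By Jensen's inequality and the monotonicity and subadditivity of $\Phi$,

$$F\le g\le F+P_1+\mathbb E\,\Phi(\xi).$$

Let

$$M=\max_J\frac{\sigma_jS_J}{\Lambda+j}=8\Lambda^{-1/2}\max_J\,(1+j/\Lambda)^{-1/4}S_J .$$

Then $\xi_{k,\pm}\le M(\Lambda+\ell_k)$, and so $\Phi(\xi)\le M(\Lambda+P_1)\le2\Lambda M$. With $s=8+\log\Lambda$,

$$\mathbb E\max_J(1+j/\Lambda)^{-1/4}S_J\le\Big(\sum_J(1+j/\Lambda)^{-2}\,\mathbb ES_J^s\Big)^{1/s}\le(2\Lambda)^{1/s}C\sqrt s\le C\sqrt{\log\Lambda}.$$

Thus $g$ is a kernel with $g(0)\le P_1+C\sqrt{\Lambda\log\Lambda}$. Lemma 2.1(b) completes the proof. □

## 4. LOWER BOUNDS

A kernel on matrices restricts to a kernel on the diagonal matrices, so in this section we may take $V=\mathbb R^m$. Both proofs compare $g(0)$ with $\mathbb EF(X)$, where $X$ has independent, identically and symmetrically distributed coordinates. For such an $X$, Lemma 2.1 and Jensen's inequality give

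$$\mathbb EF(X)\ge\Phi(\mathbb ET(X),\mathbb ET(X)).\tag{4.1}$$

Higher smoothness permits heavier tails. For $r=2$ the first proof is the familiar comparison with a Gaussian width.

**4.1. THEOREM.** *Let $F\ge0$ be symmetric and sublinear, and let $r\ge2$. Every $C^r$ kernel $g$ for $F$ with $\|D^rg\|<\infty$ satisfies*

$$(g(0)^{r-1}\|D^rg\|)^{1/r}\ge c_rH_r(F).$$

*Proof.* Let $\kappa$ be any number larger than the left side. After rescaling, we may assume that $g(0)\le\kappa$ and $\|D^rg\|\le\kappa$.

We first bound the lower derivatives. Choose $\|h\|_\infty\le1$ with $F(h)=\beta$. The function $t\mapsto F(th)$ equals $\beta t$ at $t=0,\dots,r-1$, and exceeds $\beta t$ by at least $\beta$ at $t=-1$. Its $r$-th difference on these nodes therefore has modulus at least $\beta$. By (2.1), $\beta\le\|D^rg\|+2^rg(0)\le C_r\kappa$. Since $\|Dg\|\le\beta$, the Landau–Kolmogorov inequality along lines gives $\|D^ng\|\le C_r\kappa$ for $1\le n\le r$.

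We claim that

$$\sum_{i=1}^m|\partial_i^ng(z)|\le C_r\kappa\qquad(1\le n\le r).\tag{4.2}$$

Let $s^1,\dots,s^{n-1}$ be independent uniform sign vectors, and put $s_i^n=s_i^1\cdots s_i^{n-1}\operatorname{sign}\partial_i^ng(z)$. The left side of (4.2) equals $\mathbb E\,D^ng(z)[s^1,\dots,s^n]$. By polarization, this is at most $(n^n/n!)\|D^ng\|$, which proves the claim.

Let $b=1/(r-1)$, and let the coordinates of $X$ have density proportional to $\exp(-|x|^{1+b})$. Write $\langle x\rangle=(1+x^2)^{1/2}$. Suppose that $u\in C^1(\mathbb R)$ and $u'$ are bounded, and that $0\le a\le1$. The derivative of $x\langle x\rangle^{a-1}$ lies in $[0,1]$. Integrating the derivative of $x\langle x\rangle^{a-1}|u(x)|$ by parts against the density gives

$$(1+b)\,\mathbb E\,|X_1|^{1+b}\langle X_1\rangle^{a-1}|u(X_1)|\le\mathbb E|u(X_1)|+\mathbb E\langle X_1\rangle^a|u'(X_1)| .$$

As $\langle x\rangle^{a+b}\le1+|x|^{1+b}\langle x\rangle^{a-1}$, we obtain the Hardy-type inequality

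$$\mathbb E\langle X_1\rangle^{a+b}|u(X_1)|\le2\,\mathbb E|u(X_1)|+\mathbb E\langle X_1\rangle^a|u'(X_1)| .$$

Apply it successively with $a=1-b,\,1-2b,\dots,0$. For $u\in C^{r-1}$, bounded together with its derivatives, this yields

$$\mathbb E|X_1u(X_1)|\le2\sum_{n=0}^{r-1}\mathbb E|u^{(n)}(X_1)| .$$

Use this for $\partial_ig(tX)$ as a function of $X_i$, with $0\le t\le1$ and the other coordinates fixed. Summing over $i$ and using (4.2), we find

$$\mathbb EF(X)\le\mathbb Eg(X)=g(0)+\int_0^1\sum_i\mathbb E\,X_i\,\partial_ig(tX)\,dt\le C_r\kappa.\tag{4.3}$$

It remains to bound $\mathbb EF(X)$ from below. Let $\alpha=1/(1+b)=1-1/r$ and $n=\lfloor m/k\rfloor$. Taking the largest coordinate in each of $k$ disjoint groups of size $n$ shows that $\mathbb ET_k(X)\ge\mathbb E\max_{i\le n}X_i$. Each $X_i$ exceeds $(\log n)^\alpha-1$ with probability at least $c_r/n$, so this maximum does so with probability at least $c_r$. The maximum is always at least $-|X_1|$, and $\log n\ge\ell_k-2$. Hence

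$$\mathbb ET_k(X)\ge c_r\ell_k^\alpha-C_r .$$

By (4.1), $\mathbb EF(X)\ge c_rP_\alpha-C_r\beta$. Combining this with (4.3), the bound on $\beta$ and Lemma 2.1(a), we get $H_r\le P_\alpha+\beta\le C_r\kappa$. □

Theorems 3.2 and 4.1 prove (1.1). The next theorem, with $B=3$, completes the proof of (1.2).

**4.2. THEOREM.** *Let $F$ be symmetric and sublinear, with $\beta\le1$, and let $B>0$. If $g\ge F$ is a $C^\infty$ function with $\|D^ng\|\le B\,n!\,(2/\pi)^n$ for all $n\ge1$, then*

$$g(0)\ge\mathcal E-2\sqrt{B\mathcal E}-3 .$$

*Proof.* Let $Q_n(x,y)=D^ng(x)[y,\dots,y]$, and define

$$\tilde g(x+iy)=\sum_{n\ge0}\frac{i^n}{n!}Q_n(x,y).$$

Fix $0<\theta<1$. On the cube $\|y\|_\infty\le\theta\pi/2$ we have $|Q_n|\le Bn!\,\theta^n$ for $n\ge1$, and so

$$|\tilde g(x+iy)-g(x)|\le B/(1-\theta).\tag{4.4}$$

On the same cube, Markov's inequality for polynomials gives $|\partial_{y_j}Q_n|\le Bn^2n!\,\theta^{n-1}$. Also $\partial_{y_j}Q_n=n\,\partial_{x_j}Q_{n-1}$. The series may therefore be differentiated termwise, and $\partial_{y_j}\tilde g=i\,\partial_{x_j}\tilde g$. Hence $\tilde g$ is holomorphic on $\mathcal T$.

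The function $\chi(\zeta)=\log\frac{1+\zeta}{1-\zeta}$ maps the unit disc onto the strip $|\operatorname{Im}z|<\pi/2$, with $\chi(0)=0$. Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on the unit circle. For $0<s<1$ put $Z_s=(\chi(s\zeta_i))_{i\le m}$. The mean value property and (4.4) give

$$g(0)=\mathbb E\operatorname{Re}\tilde g(\theta Z_s)\ge\theta\,\mathbb EF(\operatorname{Re}Z_s)-\frac B{1-\theta}.$$

The Taylor coefficients of $\chi$ are square summable. Thus, as $s\to1$, $\operatorname{Re}Z_s$ converges in $L^2$ to a vector $X$ with coordinates $X_i=\log\cot(\pi U_i/2)$, where the $U_i$ are independent and uniform on $(0,1)$. These coordinates are symmetrically distributed, and

$$X_i\ge-\log U_i+\log(1-U_i)-\log(\pi/2).$$

Average this inequality over the $k$ smallest $U_i$. The $j$-th smallest has mean $j/(m+1)$, so by Jensen's inequality the first term contributes at least $\log(m/k)$ in expectation. The second contributes at least $\mathbb E\log(1-U_1)=-1$. Therefore $\mathbb ET_k(X)\ge\ell_k-3$.

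By (4.1) and Lemma 2.1(b), $\mathbb EF(X)\ge P_1-3\ge\mathcal E-3$. Consequently

$$g(0)\ge\theta\mathcal E-3-\frac B{1-\theta}.$$

If $\mathcal E>B$, take $1-\theta=\sqrt{B/\mathcal E}$. Otherwise the assertion follows from $g(0)\ge0$. □

**4.3. EXAMPLE.** Symmetry cannot be dropped from the upper bounds when $r\ge3$. The obstruction is of the kind found by Nemirovskii and Semenov [13] in Hilbert space. Let $m$ be a power of two, let $O$ be an orthogonal matrix with entries $\pm m^{-1/2}$, and let $F(z)=\|Oz\|_1/m$. Then $\beta\le1$, so $H_r$ and $\mathcal E$ are at most $\log(em)$.

For $s>0$, consider the two probability laws that put mass $2^{1-r}\binom ri$ at $(i-1)s$, one over the even $i$ and one over the odd $i$. Let $u$ have independent coordinates, all with the first law or all with the second. The two values of $\mathbb EF(O^Tu)$ differ by $2^{2-r}s$. Changing the law of one coordinate at a time, and using (2.1), we find for any $C^r$ kernel

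$$2^{2-r}s\le g(0)+m\,2^{1-r}\|D^rg\|\,(s/\sqrt m)^r .$$

The choice $s=2^{r-1}g(0)$ gives $\kappa_r(F)\ge c_rm^{1/2-1/r}$. With $r=3$, this also gives $\omega(F)\ge c\,m^{1/4}$.

## 5. APPLICATIONS

**5.1. EXAMPLE.** For the min-max problem, $F(z)=\max_iz_i$ and $\mathcal E=\log m$. By Theorem 4.2, the constant $g(0)=\log m$ of [2, Example 3.4] is asymptotically optimal among kernels whose derivatives have the same growth. By Theorem 3.3, no symmetric 1-Lipschitz sublinear function needs more than $(1+o(1))\log m$.

**5.2. EXAMPLE.** Let $F$ be a norm invariant under permutations and sign changes. Then (1.1) says that, up to a factor depending on $r$, the optimal constant $\kappa_r(F)$ is the norm of a single vector:

$$H_r(F)=F\big(\ell_1^{1-1/r},\dots,\ell_m^{1-1/r}\big).$$

For the mean of the $k$ largest absolute values, $\mathcal E=\log(m/k)$, and $H_r$ is within 1 of $\ell_k^{1-1/r}$ by (2.2). For $F(z)=(m^{-1}\sum|z_i|^q)^{1/q}$ with $q\ge1$, comparison with $\int_0^1(1-\log t)^q\,dt$ gives $H_r\le(1+q)^{1-1/r}$ in every dimension. On symmetric matrices these are the normalized Ky Fan and Schatten norms.

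Finally, the kernels make high-order methods applicable to (P). We use the following result of Kovalev and Gasnikov [11, Theorem 5]. Let $p\ge2$. Suppose that a convex function on a Euclidean space has an $L$-Lipschitz $p$-th derivative, and a minimizer within distance $R$ of the starting point. Then it can be minimized to accuracy $\delta$ with at most $C_p\big(1+(LR^{p+1}/\delta)^{2/(3p+1)}\big)$ evaluations of the function and its first $p$ derivatives.

**5.3. COROLLARY.** *Let $F$ be symmetric and sublinear, and let $r\ge3$. Let $f:\mathbb R^d\to V$ be affine, with $\|f(x)-f(x')\|\le M\|x-x'\|_2$. Suppose that (P) has a solution within distance $R$ of $x^0$. Then a point with $G(x)\le\min G+\delta$ can be found with at most*

$$C_r\Big(1+\big(H_r(F)MR/\delta\big)^{2r/(3r-2)}\Big)$$

*evaluations of the kernel of Theorem 3.2 and its first $r-1$ derivatives.*

*Proof.* We may assume $F\ne0$. Choose $\varepsilon=c_r\delta/H_r$ so that $\varepsilon g(0)\le\delta/4$, and let

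$$\hat G(x)=G_\varepsilon(x)+\frac{\delta}{4R^2}\|x-x^0\|_2^2 .$$

Then $G\le\hat G$ and $\min\hat G\le\min G+\delta/2$. Since $G_\varepsilon\ge\min G$, the minimizer of $\hat G$ lies within $\sqrt2R$ of $x^0$. The $r$-th derivative of $\hat G$ is at most

$$M^r\varepsilon^{1-r}\|D^rg\|\le C_r(H_rM)^r\delta^{1-r}.$$

Apply the quoted result with $p=r-1$ and accuracy $\delta/2$. □

**5.4. REMARK.** For $\beta\le1$ and $r=4$, the bound is $O\big(1+(\log em)^{3/5}(MR/\delta)^{4/5}\big)$. This is the rate obtained in [5] for $\ell_\infty$ regression, now valid for every symmetric 1-Lipschitz sublinear function of the residuals or of the eigenvalues. The corollary counts evaluations of the kernel. These are explicit in Example 2.3, but in general they involve a Moreau envelope and a Gaussian expectation, and we make no claim about their arithmetic cost.
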